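\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Trimmed Student Intervals for Heavy-Tailed Data:\\
A Short Proof of the Effective Sample Size Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hammouda, Minsker and Ndaoud introduced classes of distributions indexed by a truncated variance $\alpha$. Their main theorem states that, when the variance $\sigma^2$ is unknown, the optimal length of a confidence interval for the mean over such a class is of order $\sigma\sqrt{\log(1/\delta)/(n\alpha)}$. We give a short proof of this rate. The interval is a widened Student interval computed from a trimmed sample, and its analysis consists of three applications of Markov's inequality. The lower bound uses laws with at most three atoms. The existence half of the theorem is false exactly as printed, as a two-atom example shows. We prove it, for $\delta$ bounded away from one, with the truncation level divided by an arbitrary constant $\kappa>1$; neither change can be omitted. The impossibility half is proved both as printed and for the corrected classes.
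\end{abstract}

\section{Introduction}

The interval of \citet{student} quantifies the uncertainty about a Gaussian mean without knowledge of the variance. For heavy-tailed data the situation is more delicate. A finite variance suffices to estimate the mean within $O(\sigma\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$ \citep{catoni,dllo}, but it does not suffice for a confidence interval of finite length \citep{bs}. \citet{hmn} described the territory in between. Their Theorem 2.1 says that if a fraction $\alpha$ of the variance is known to come from moderate values, then the best possible length is the Gaussian one with $n$ replaced by $n\alpha$. How little is needed to prove this?

The original argument, the only one we know of, starts from a median-of-means estimator. It builds a second, blockwise estimator of the variance around the first, controls it by the inequalities of Bernstein and Hoeffding, and passes through a testing problem. We show that it is enough to discard a few extreme observations and to use the mean and variance of those that remain. The key observation is that, after $k$ observations are discarded at each end, the sum of squares has a bounded moment of order $k+1$, even though the data have only two moments.

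The interval itself is classical in spirit: Studentized trimmed means go back to \citet{tm}. Sub-Gaussian bounds for trimmed means are due to \citet{oor} and \citet{lm}. Theorem 1.2.1 of \citet{oor} treats the same statistic as ours under $p>2$ moments, by conditioning on order statistics and applying a self-normalized central limit theorem. \citet[Section 3.1]{mn} bound the untrimmed $t$-statistic under a condition on the truncated variance. Under a related condition, \citet[Section 2.4]{rubtsov} obtains intervals by combining a separate mean estimator with a trimmed sum of squared differences. Our Proposition~\ref{prop:three}(c) is the same kind of Chernoff bound as the one used there.

Our other tools also have known origins. Products of quadratic factors are the device of \citet{catoni}; see \citet{delyon} for a self-normalized form. Markov's inequality was applied to elementary symmetric polynomials by \citet{sss}. Constant samples are a standard obstruction, used by \citet{dllo} and, for Student's interval, in the preprint \citet{howmany}. The size and position of the rare atom in our three-atom example follow \citet{hmn}. None of these results is assumed below.

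\subsection{Notation}

Let $\cP^{(2)}$ be the set of laws on $\mathbb R$ with finite positive variance. The sample $X_1,\dots,X_n$ consists of independent copies of $X\sim P\in\cP^{(2)}$, with mean $\mu$ and variance $\sigma^2$. We put $\xi=(X-\mu)/\sigma$ and $\xi_i=(X_i-\mu)/\sigma$. Throughout, $\delta\in(0,1)$ and
\[
L=\log(1/\delta).
\]
The unit mass at $x$ is $\Delta_x$. A confidence interval is a measurable, possibly unbounded, interval-valued function of the sample, and $|\cdot|$ denotes its length.

\section{For which classes does the theorem hold?}

We first recall the classes in question.

\begin{definition}[\citealp{hmn}]
For $\alpha\in(0,1]$, the class $\cP_\alpha(n,\delta)$ consists of the laws $P\in\cP^{(2)}$ with
\[
\sup\bigl\{a\ge0:\ \E\,\xi^2\mathbf 1\{\xi^2\le na/L\}\ge a\bigr\}\ge\alpha .
\]
\end{definition}

For $\kappa\ge1$ we write
\[
\cP^\kappa_\alpha=\cP_\alpha(n,\delta^\kappa),\qquad \tau=\kappa L/n .
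\]
Thus $\kappa$ divides the truncation level, and $\kappa=1$ gives the original class. The truncated moment is nondecreasing in $a$, so the supremum is attained. Hence
\begin{equation}\label{eq:class}
P\in\cP^\kappa_\alpha\quad\Longleftrightarrow\quad
\E\,\xi^2\mathbf 1\{\xi^2\le a/\tau\}\ge a\ \text{ for some }a\ge\alpha .
\end{equation}
The classes are invariant under invertible affine maps and shrink as $\alpha$ grows. They are empty if $\tau>1$. A law with $\xi^2\le1/\tau$ almost surely belongs to the smallest one, $\cP^\kappa_1$.

\medskip\noindent\textbf{Main contribution.} We give an elementary proof of the following form of the theorem.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
\textbf{(i)} Fix $\kappa>1$ and $\delta_0\in(0,1)$. There are constants $C,K$, depending only on $\kappa$ and $\delta_0$, with the following property. If $\alpha\in(0,1]$, $\delta\le\delta_0$ and $n\alpha\ge CL$, then there is an interval $\wh C_n$, which uses $\alpha$ but no other information about $P$, such that
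\begin{gather}
\inf_{P\in\cP^\kappa_\alpha}\PP\bigl(\mu\in\wh C_n\bigr)\ge1-\delta,\label{eq:cover}\\
\inf_{P\in\cP^{(2)}}\PP\Bigl(|\wh C_n|\le K\sigma\sqrt{\tfrac{L}{n\alpha}}\Bigr)\ge1-\delta^\kappa\ge1-\delta.\label{eq:length}
\end{gather}

\textbf{(ii)} Let $\alpha,\gamma\in(0,1]$ and $\sigma_*>0$. Assume either that $\kappa=1$ and $n\ge L$, or that $\kappa>1$, $\delta\le e^{-1}$ and $n\ge4\kappa L$. Then no interval $\wt C_n$ with the coverage property \eqref{eq:cover} satisfies
\[
\inf_{P\in\cP^\kappa_\gamma,\ \sigma=\sigma_*}\PP\Bigl(|\wt C_n|\le\frac{\sigma_*}{15\sqrt\kappa}\sqrt{\tfrac{L}{n\alpha}}\Bigr)\ge1-\delta .
\]

\textbf{(iii)} Statement (i) is false for $\kappa=1$, whatever $\delta_0$, $C$ and $K$ are.
\end{theorem}
\end{tcolorbox}

\begin{remark}
Theorem 2.1 of \citet{hmn} consists of (i) and (ii) with $\kappa=1$ and all $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Its impossibility half is contained in (ii) whenever the classes are nonempty. The case $\kappa>1$ shows that the rate in (i) is optimal for the corrected classes, and that adaptation to $\gamma>\alpha$ remains impossible.
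\item[(b)] We do not prove its existence half as printed, and by (iii) this cannot be done. Every $\kappa>1$ works, however, and a choice such as $\kappa=1.01$, $\delta_0=0.99$ gives absolute constants. The bound $\delta\le\delta_0$ cannot be dropped either (Lemma~\ref{lem:delta}).
\item[(c)] One may keep the original classes instead. Applying (i) with $\delta^{1/\kappa}$ in place of $\delta$ gives the printed length guarantee, together with coverage $1-\delta^{1/\kappa}$ over $\cP_\alpha(n,\delta)$. So every exponent of $\delta$ below one is attainable, and the exponent one is not.
\item[(d)] The gap in the original proof is in Appendix A.3 there. The bound $\exp(-mL/(C'n))$ for a block of size $m$ needs to be at most $1/8$. But at least $150L$ blocks are used, so $mL/n\le1/150$ and the bound is close to one.
\end{enumerate}
\end{remark}

\noindent\textbf{Roadmap of the proof.} Table~\ref{tab} compares the ingredients with those of the original argument.
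\begin{enumerate}
\item \textbf{Hide an atom.} An atom whose mass is a small multiple of $L/n$ moves the mean, yet it is absent from the sample with probability larger than $\delta$. This gives (ii) and (iii).
\item \textbf{Trim and Studentize.} Coverage and length are determined by the sum $T$ and the sum of squares $V$ of the retained $\xi_i$.
\item \textbf{Put the deleted observations back.} Three functions of $(T,V)$ are bounded pointwise by products, or sums of products, of independent factors. Markov's inequality then gives (i).
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two arguments.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Step}&\citet{hmn}&\textbf{Here}\\\midrule
Location&median-of-means theorem&one product\\
Scale from above&blocks, recentering, Markov, Hoeffding&one sum of products\\
Scale from below&blocks, recentering, Bernstein, Hoeffding&one product\\
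Lower bound&Gaussian mixtures, Neyman--Pearson, duality&three atoms\\\bottomrule
\end{tabular}
\end{table}

\section{Obstructions with two and three atoms}

For $\kappa=1$, even the smallest class is slightly too large.

\begin{proposition}\label{prop:two}
Let $n\ge L$, and let $\wt C_n$ have coverage at least $1-\delta$ over $\cP_1(n,\delta)$. For every $\sigma_*>0$ there is a law in $\cP_1(n,\delta)$ with variance $\sigma_*^2$ under which $\PP(\wt C_n=\mathbb R)>\delta$.
\end{proposition}

For $\kappa>1$ finite intervals exist, but they must be long even when the data are symmetric signs.

\begin{proposition}\label{prop:lower}
Let $\kappa\ge1$, $\alpha\in(0,1]$, $\delta\le e^{-1}$ and $n\ge4\kappa L$. Let $Q$ be the uniform law on $\{-\sigma_*,\sigma_*\}$. Then $Q\in\cP^\kappa_1$, and every interval $\wt C_n$ with coverage at least $1-\delta$ over $\cP^\kappa_\alpha$ satisfies
\[
\PP_Q\Bigl(|\wt C_n|<\sigma_*\sqrt{\tfrac{L}{200\kappa n\alpha}}\Bigr)<1-\delta .
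\]
\end{proposition}

\section{On the trimmed Student interval}

\subsection{The interval}

\begin{definition}
Let $0\le k\le n/4$ be an integer and let $0<\rho\le1$. Delete the $k$ smallest and the $k$ largest observations, breaking ties by index. Let $I$ be the set of the $N=n-2k$ remaining indices, and put
\[
\wh\mu=\frac1N\sum_{i\in I}X_i,\qquad
\wh s^{\,2}=\frac1N\sum_{i\in I}(X_i-\wh\mu)^2,\qquad
\wh C_n=[\wh\mu-\rho\wh s,\ \wh\mu+\rho\wh s\,].
\]
\end{definition}

Set $T=\sum_{i\in I}\xi_i$ and $V=\sum_{i\in I}\xi_i^2$. Then $\wh\mu-\mu=\sigma T/N$ and $\wh s^{\,2}=\sigma^2(V/N-T^2/N^2)$. So $\mu\in\wh C_n$ exactly when $(1+\rho^2)T^2\le\rho^2NV$. Since $\rho\le1$ and $N\ge n/2$,
\begin{equation}\label{eq:det}
|\wh C_n|\le\rho\sigma\sqrt{8V/n},\qquad\text{and}\qquad
4T^2\le\rho^2nV\ \Longrightarrow\ \mu\in\wh C_n .
\end{equation}

\subsection{Three expectations}

All that we need to know about $T$ and $V$ is the following.

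\begin{proposition}\label{prop:three}
For every $P\in\cP^{(2)}$:
\begin{enumerate}
\item[(a)] $\E V^{k+1}\le n^{k+1}$;
\item[(b)] $\E\exp(\lambda T-\lambda^2V)\le\exp(k+n\lambda^2)$ for all $\lambda\in\mathbb R$;
\item[(c)] if $P\in\cP^\kappa_\alpha$, then $\E\exp(-t\tau V/\alpha)\le\exp\bigl(2kt-(1-e^{-t})\kappa L\bigr)$ for all $t>0$.
\end{enumerate}
\end{proposition}

The length is controlled by (a) alone, which is why \eqref{eq:length} holds over all of $\cP^{(2)}$. The class enters only in (c). For large $t$ and $k$ a small enough multiple of $L$, the bound in (c) is $\delta$ raised to a power close to $\kappa$. This is where $\kappa>1$ is used.

\subsection*{Final remarks}

We chose the constants to keep the proof short. They are far too large for practical use, and they grow quickly as $\kappa\downarrow1$. We leave open their optimal dependence on $\kappa$. We have also not treated the separate extension to moments of order below two in \citet{hmn}.

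\appendix

\section{Proofs of the main results}

\subsection{Proof of Proposition \ref{prop:two}}

Let $p=L/(n+L)$ and $P_y=(1-p)\Delta_0+p\Delta_y$ for $y\ne0$. Under $P_y$ we have $\xi^2\in\{L/n,\,n/L\}$, so $\xi^2\le n/L$ and $P_y\in\cP_1(n,\delta)$. The sample is identically zero with probability
\[
(1+L/n)^{-n}>e^{-L}=\delta .
\]
Therefore $\wt C_n(0,\dots,0)$ must contain the mean $py$. This holds for every $y\neq0$, so $\wt C_n(0,\dots,0)=\mathbb R$. Now choose $y$ with $p(1-p)y^2=\sigma_*^2$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

By scaling, let $\sigma_*=1$. We have $\tau\le1/4$, and $Q\in\cP_1^\kappa$ because $\xi^2=1$ under $Q$. Put
\[
p=\frac{L}{10n}\le\frac1{40},\qquad z=\frac1{\sqrt{2\tau\alpha}}\ge\sqrt2,\qquad
h=pz=\sqrt{\frac{L}{200\kappa n\alpha}} .
\]
The laws $P_\pm=(1-p)Q+p\Delta_{\pm z}$ have means $\pm h$ and variance $(1-p)(1+pz^2)$, where $pz^2\le1/(20\alpha)$.

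\medskip\noindent\textbf{1. Both laws belong to $\cP_\alpha^\kappa$.} Suppose that $\alpha\le0.9$. The atoms $\pm1$ contribute
\[
a=\frac{1+h^2}{1+pz^2}\ge\frac{\alpha}{\alpha+1/20}\ge\alpha
\]
to $\E\xi^2$. Each has mass $(1-p)/2\ge\tau$, so $\xi^2\le a/\tau$ at both, and \eqref{eq:class} holds. Suppose instead that $\alpha>0.9$. Since $1+h\le z$, we have $|X-\mu|\le z$. Thus $\xi^2\le z^2/(1-p)\le1/\tau$, and $P_\pm\in\cP_1^\kappa$.

\medskip\noindent\textbf{2. A short interval misses too often.} Suppose that $\PP_Q(|\wt C_n|<h)\ge1-\delta$. An interval shorter than $h$ misses at least two of the points $-h,0,h$, which are the means of $P_-,Q,P_+$. Each of these laws $P$ satisfies $P^{\otimes n}\ge(1-p)^nQ^{\otimes n}$. Moreover $(1-p)^n\ge0.9^L$, because $1-x/10\ge0.9^x$ on $[0,1]$. Adding the three probabilities of missing the mean and using $L\ge1$, we get
\[
3\delta\ge2(1-\delta)\,0.9^L=2(1-\delta)(0.9e)^L\delta\ge1.8(e-1)\delta>3\delta,
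\]
a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{1. Lower bounds.} The class $\cP^\kappa_1$ is contained in both $\cP^\kappa_\alpha$ and $\cP^\kappa_\gamma$. Hence Proposition~\ref{prop:two} gives (iii) and the case $\kappa=1$ of (ii), while Proposition~\ref{prop:lower} gives the case $\kappa>1$.

\medskip\noindent\textbf{2. Upper bound.} Since $\kappa>1$, we can choose first $\eps\in(0,1)$ small and then $r\ge\kappa$ large, so that
\[
(1-\eps)\kappa-3\eps\log(1/\eps)\ge1+\eps,\qquad \delta_0^{\eps}+3\delta_0^{r-1}\le1 .
\]
Put $M=e^{r/\eps}$ and $C=4\kappa(M+r+2)^2/\eps$. Take the trimmed Student interval with
\[
k=\lfloor\eps L\rfloor,\qquad \rho=\sqrt{CL/(n\alpha)} .
\]
The hypothesis $n\alpha\ge CL$ gives $\rho\le1$ and $k\le L\le n/4$. Apply Markov's inequality to the three parts of Proposition~\ref{prop:three}, with $\lambda=\pm\sqrt{L/n}$ and $t=\log(1/\eps)$:
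\begin{align*}
\PP(V>Mn)&\le M^{-(k+1)}\le\delta^r,\\
\PP\bigl(|T|>(V/n+r+2)\sqrt{nL}\bigr)&\le2e^{k+L-(r+2)L}\le2\delta^r,\\
\PP(V<\eps n\alpha/\kappa)&\le e^{3\eps tL-(1-\eps)\kappa L}\le\delta^{1+\eps}\qquad(P\in\cP^\kappa_\alpha).
\end{align*}
The first line and \eqref{eq:det} prove \eqref{eq:length} with $K=\sqrt{8MC}$. For $P\in\cP_\alpha^\kappa$, the three events have total probability at most $3\delta^r+\delta^{1+\eps}\le\delta$. Outside them,
\[
4T^2\le4(M+r+2)^2nL=\rho^2n\cdot\frac{\eps n\alpha}{\kappa}\le\rho^2nV,
\]
so $\mu\in\wh C_n$ by \eqref{eq:det}. This proves \eqref{eq:cover}. \qed

\subsection{Proof of Proposition \ref{prop:three}}

\textbf{(a)} The squares of an increasing sequence first decrease and then increase. So the $k$ largest of the $\xi_i^2$ can be chosen among the deleted terms. Consequently $V\le\sum_{i\notin J}\xi_i^2$ for every set $J$ of at most $k$ indices. Summing successively over $i_k,i_{k-1},\dots,i_0$, we obtain
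\[
\sum_{i_0,\dots,i_k\ \mathrm{distinct}}\xi_{i_0}^2\cdots\xi_{i_k}^2\ \ge\ V^{k+1},
\]
where the indices range over $\{1,\dots,n\}$. The left side has at most $n^{k+1}$ terms, each with expectation one.

\medskip\noindent\textbf{(b)} Let $f(x)=1+x+x^2\ge3/4$. Since $f(x)f(-x)=1+x^2+x^4\ge1$ and $f(-x)\le e^{-x+x^2}$, we have $f(x)\ge e^{x-x^2}$. Therefore
\[
e^{\lambda T-\lambda^2V}\le\prod_{i\in I}f(\lambda\xi_i)\le(4/3)^{2k}\prod_{i=1}^nf(\lambda\xi_i).
\]
The right side has expectation $(16/9)^k(1+\lambda^2)^n\le e^{k+n\lambda^2}$.

\medskip\noindent\textbf{(c)} Take $a\ge\alpha$ from \eqref{eq:class} and put $w_i=(\tau\xi_i^2/a)\mathbf 1\{\xi_i^2\le a/\tau\}$. Then $0\le w_i\le1$ and $\E w_i\ge\tau$. Also $\tau V/\alpha\ge\sum_{i\in I}w_i\ge\sum_{i=1}^nw_i-2k$. By convexity of $w\mapsto e^{-tw}$,
\[
e^{-t\tau V/\alpha}\le e^{2kt}\prod_{i=1}^n\bigl(1-(1-e^{-t})w_i\bigr).
\]
The right side has expectation at most $\exp\bigl(2kt-(1-e^{-t})n\tau\bigr)$, and $n\tau=\kappa L$. \qed

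\section{An auxiliary result}

The next lemma is not used above; it explains the role of $\delta_0$. For any fixed $C$ and $\alpha$, the hypothesis $n\alpha\ge CL$ allows $n=1$ once $\delta$ is close enough to one.

\begin{lemma}\label{lem:delta}
Let $n=1$, $3\kappa L\le1$ and $B<\infty$. No interval satisfies both \eqref{eq:cover} and $\inf_{P\in\cP^{(2)}}\PP(|\wh C_1|\le B\sigma)\ge1-\delta$.
\end{lemma}

\begin{proof}
Apply the length condition to $(1-p)\Delta_x+p\Delta_{x+1}$ and let $p\to0$. This shows that $|\wh C_1(x)|=0$ for every $x$. Hence the sets $A_\mu=\{x:\mu\in\wh C_1(x)\}$, $\mu\in\mathbb R$, are disjoint. The uniform law on $[\mu-1,\mu+1]$ has $\xi^2\le3\le1/\tau$, so it lies in $\cP_1^\kappa$. By \eqref{eq:cover}, every $A_\mu$ has positive Lebesgue measure. This is impossible for uncountably many disjoint sets.
\end{proof}

\end{document}
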